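\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\BC}{\mathbb C}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BQ}{\mathbb Q}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Trunc}{Trunc}
\DeclareMathOperator{\re}{Re}

\title{Simulating and learning quantum spin chains in time subexponential in the inverse temperature}
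\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a classical algorithm that computes the Gibbs state and the partition function of any $n$-site quantum spin chain with bounded finite-range interactions and fixed local dimension. At inverse temperature $\beta$ and error $\eps$, it runs in time $n\cdot\exp(\tO(L^{2/3}))$, where $L=\beta+\log(n/\eps)$. Earlier algorithms that are polynomial in $n$ are at least exponential in $\beta$. Under the Exponential Time Hypothesis, we show that the exponent $2/3$ is optimal at error $\eps=e^{-\beta}$. As an application, the Gibbs state of an unknown chain can be learned to trace distance $\eps$ from $\poly(n,\beta,1/\eps)$ copies, in time $\poly(n/\eps)\cdot\exp(\tO(\beta^{2/3}))$. The algorithm replaces imaginary-time evolution with a well-conditioned boundary value problem. A flat approximation to the exponential shows that its solution can be compressed.
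\end{abstract}

\section{Introduction}

A quantum system with Hamiltonian $H$, in equilibrium at inverse temperature $\beta$, is described by its Gibbs state $\rho=e^{-\beta H}/Z$, where $Z=\tr e^{-\beta H}$ is the partition function. There are two basic computational tasks. In \emph{simulation}, we know $H$ and want $Z$ and a usable description of $\rho$. In \emph{learning}, we hold copies of $\rho$ and want a Hamiltonian that explains them. Both become harder as the temperature falls, and this paper asks how fast.

We study one-dimensional systems. In two dimensions, simulation is NP-hard even for classical spins at a fixed temperature. On a line it takes polynomial time at each fixed temperature, but is QMA-hard once $\beta$ is a large enough polynomial in the system size $n$~\cite{AGIK09}. So for spin chains, the dependence on $\beta$ is what decides which instances are tractable.

\paragraph{Prior work:}
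For learning the coefficients of $H$, the first polynomial-time algorithm at every fixed temperature is due to Bakshi, Liu, Moitra, and Tang~\cite{BLMT24}. It is doubly exponential in $\beta$. Narayanan~\cite{Nar24} lowered this to $(1/\eps)^{O(\beta^2)}$ by constructing a better flat polynomial approximation to the exponential. After further progress by Chen, Anshu, and Nguyen~\cite{CAN25}, the dependence is now $e^{O(\beta)}$ on lattices~\cite{Yan26}, and an optimal algorithm is known for chains~\cite{Chain26}. One cannot do better, because recovering the coefficients takes $e^{\Omega(\beta)}$ copies~\cite{HKT22}. That lower bound does not apply if we only want a Hamiltonian whose Gibbs state is close to $\rho$. Then $\poly(n,\beta)$ copies suffice, as in~\cite{BCE26}, although the algorithm given there is not time-efficient.

For simulation, cluster expansions give matrix product operators of bond dimension $(n/\eps)^{O(\beta)}$~\cite{MSVC15}. Kuwahara, Alhambra, and Anshu~\cite{KAA21} gave an algorithm for chains with runtime
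\[n\cdot \exp\left(\tO\left(\beta+\sqrt{\beta\log(n/\eps)}\right)\right).\]
Very recently, it was shown that local expectation values can be computed in time $n\, e^{O(\beta)}\eps^{-p}$ for any fixed $p>0$~\cite{Chain26}. For large $n$, these guarantees stop being polynomial once $\beta\gg\log n$.

It was also shown in~\cite{KAA21} that a description of bond dimension $\exp(\tO(\beta^{2/3}+\sqrt{\beta\log(n/\eps)}))$ \emph{exists}. As its authors point out, this need not mean that one can be found efficiently. To our knowledge, no known algorithm answers the following.

\begin{question}
Can Gibbs states of spin chains be simulated, and learned, in time $\poly(n)\cdot e^{o(\beta)}$?
\end{question}

\paragraph{Our work.}
We show that they can, with $\tO(\beta^{2/3})$ in the exponent. The simulation algorithm reaches error $e^{-\beta}$ at essentially no extra cost, and at that error we prove a matching conditional lower bound.

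\subsection{Problem Statement}

We write $\|\cdot\|_p$ for the Schatten $p$-norm and $\|\cdot\|=\|\cdot\|_\infty$. The notation $\tO(f)$ means $O(f\log^{c}(f+2))$ for a constant $c$. Throughout, $\beta\ge1$ and $0<\eps\le1/2$.

\begin{defn}[Chain Hamiltonian]
A \emph{chain Hamiltonian} on $(\BC^q)^{\otimes n}$ is a sum $H=\sum_{i=1}^{n-1}h_i$, where $h_i$ is Hermitian, acts on sites $i$ and $i+1$, and has $\|h_i\|\le1$. The local dimension $q$ is fixed, and all constants may depend on it.
\end{defn}

We assume neither translation invariance nor a spectral gap. Bounded interactions of any fixed range reduce to this case by grouping sites and rescaling $\beta$.

\begin{defn}[Schmidt rank and MPOs]
The \emph{cut} $i$ separates sites $1,\dots,i$ from the others. The \emph{Schmidt rank} of an operator across this cut is the least $D$ for which it equals $\sum_{a=1}^D F_a\otimes G_a$. A \emph{matrix product operator} (MPO) of \emph{bond dimension} $D$ is an operator presented as $\langle x|Y|y\rangle=A_1^{x_1y_1}\cdots A_n^{x_ny_n}$, where the matrices $A_i^{x_iy_i}$ have at most $D$ rows and columns.
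\end{defn}

\begin{problem}[Simulation]\label{prob:sim}
Given a chain Hamiltonian $H$ and $\beta,\eps$, output an MPO $\tilde X$ with
\[\|\tilde X-e^{-\beta H/2}\|_2\le\eps\,\|e^{-\beta H/2}\|_2.\]
\end{problem}

Such an $\tilde X$ gives the usual thermal quantities. The number $\|\tilde X\|_2^2$ is within a factor $(1\pm\eps)^2$ of $Z$. The state $\tilde\rho=\tilde X\tilde X^\dagger/\|\tilde X\|_2^2$ satisfies $\|\tilde\rho-\rho\|_1\le4\eps$. If $\tilde X$ has bond dimension $D$, then $\|\tilde X\|_2$ and all nearest-neighbor marginals of $\tilde\rho$ can be computed in time $n\cdot\poly(D)$.

\begin{problem}[Learning]\label{prob:learn}
Let $E_1,\dots,E_m$ be the Pauli strings supported on at most $k$ consecutive qubits of a line of $n$ qubits, with $k$ fixed. For $\mu\in[-1,1]^m$, let $\rho_\mu$ be the Gibbs state of $\sum_a\mu_aE_a$. Given $\beta$, $\eps$, and copies of $\rho_\lambda$ for an unknown $\lambda\in[-1,1]^m$, output $\mu\in[-1,1]^m$ such that $\|\rho_\mu-\rho_\lambda\|_1\le\eps$ with probability at least $2/3$.
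\end{problem}

As is usual for tensor network algorithms, our upper bounds count arithmetic operations, and we charge $\poly(d)$ operations for the singular value decomposition of a $d\times d$ matrix.

\subsection{Main Theorems}

For $L\ge\beta$, define
\[\Lambda(L):=(\beta L)^{1/3}+\sqrt L,\]
and note that $\Lambda(L)\le2L^{2/3}$.

\begin{theorem}\label{thm:main}
Let $L=\beta+\log(n/\eps)$. A deterministic classical algorithm solves Problem~\ref{prob:sim} with bond dimension $\exp(\tO(\Lambda(L)))$, in time
\[n\cdot\exp\left(\tO(\Lambda(L))\right)\ \le\ n\cdot(n/\eps)^{o(1)}\cdot e^{\tO(\beta^{2/3})}.\]
\end{theorem}

For example, with $\eps=1/\poly(n)$ the runtime is $n^{1+o(1)}$ whenever $\beta\le(\log n)^{3/2-c}$ for a constant $c>0$. With $\eps=e^{-\beta}$, the first bound gives $n^{1+o(1)}e^{\tO(\beta^{2/3})}$. Our second theorem shows that this is the right dependence on $\beta$.

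\begin{theorem}\label{thm:lower}
Assume the Exponential Time Hypothesis (ETH). For some fixed local dimension $q$, no deterministic algorithm estimates the partition function of every chain Hamiltonian to relative error $e^{-\beta}$ in time $\poly(n)\cdot\exp(O(\beta^{2/3}/\log^4\beta))$.
\end{theorem}

This lower bound uses the small error. We do not know whether the exponent $2/3$ is optimal for constant $\eps$.

\begin{theorem}\label{thm:learn}
Problem~\ref{prob:learn} can be solved with single-qubit Pauli measurements on $O(\beta^2n^2\eps^{-4}\log n)$ copies, followed by classical computation in time $\poly(n/\eps)\cdot e^{\tO(\beta^{2/3})}$.
\end{theorem}

Thus, when $\beta\gg\log(n/\eps)$, a Hamiltonian that reproduces the state can be found in far fewer steps than the worst-case number of copies needed to identify the true coefficients.

\subsection{Technical Overview}

Put $t=\beta/2$ and $X=e^{-tH}$.

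\subsubsection{Merging two chains}

\paragraph{Prior approach.}
The algorithm of~\cite{KAA21} multiplies $\Theta(\beta)$ high-temperature MPOs, so the bond dimension is at least exponential in $\beta$. One would like to compress after each multiplication. The difficulty is that compression is done in the $2$-norm, and later cooling can magnify a $2$-norm error by $e^{\Omega(n)}$.

A natural alternative is divide and conquer. Write $H=H_0+h$, where $h$ is the middle term, and suppose that we have $X_0=e^{-tH_0}$. The path
\[\Psi(u)=e^{-uH}e^{-(t-u)H_0},\qquad 0\le u\le t,\]
leads from $X_0$ to $X$. It solves $\Psi'=-K(\Psi)$, where $K(Y)=HY-YH_0$. But the spectrum of $K$ can reach $-\Omega(n)$, so this initial value problem is again unstable.

\paragraph{Our approach.}
We know one more thing about the path: \emph{its endpoint commutes with $H$}. Equivalently, $K(X)=Xh$. This equation bounds the part of $X$ on which $K<-2$ by the remaining part. So the rapidly growing modes are controlled from the end of the path, and all the others from its beginning. After weighting by $e^{-2u}$, the path is the solution of an overdetermined linear system with condition number $\poly(n,\beta)$.

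We solve this system by gradient descent, compressing after every step. Compression can move an iterate away from the solution, but only by a factor very close to $1$ if we keep polynomially more Schmidt coefficients than the solution needs. Hence only the \emph{solution} has to be compressible. Undoing the weight costs a factor $e^{O(\beta)}$ in the error, so we have to work with errors $e^{-L}$ for some $L\ge\beta$.

\paragraph{Compressing the solution.}
By H\"older's inequality, $\Psi(u)$ is compressible if each of its two factors is compressible in a suitable Schatten $p$-norm. At error $e^{-\beta}$, the bound of~\cite{KAA21} on the Schmidt rank is $e^{\tO(\beta)}$, which is too large. We prove the bound $\exp(\tO(\Lambda(L)))$, up to a factor $n$, for every finite $p\ge2$.

Our starting point is the construction of~\cite{Nar24}. It approximates $e^{-x}$ by a polynomial of degree $r\ll s$ in (a Taylor approximation of) $e^{-x/s}$. The polynomial, which comes from~\cite{SV14}, has error about $e^{-r^2/2s}$ on its interval of approximation, and it is \emph{flat}: its growth outside that interval is controlled. We read this as a way to extrapolate to low temperature from the operators $e^{-jtH/s}$ with $j\le r$, which are hot and have small Schmidt rank. Flatness lets us center the approximation at thermal energies, although the spectrum continues far below them. We use a version that applies to all bounded analytic functions, and combine it with a compression map that is bounded in every Schatten norm at once.

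\subsubsection{Remainder of the proofs}

A binary tree of merges loses a factor $e^{O(\beta\log n)}$, which is harmless for chains of length $\poly(L)$. For longer chains, we solve overlapping windows of that length and join the answers.

For the lower bound, we build a chain that acts as a conveyor belt carrying $n$ letters. The belt can make a full revolution only if the letters solve a given constraint problem. A revolution moves $n$ letters through distance $\Theta(n)$, and diffusion does this in time $\beta$ with probability roughly $e^{-n^3/\beta}$. So it is visible at error $e^{-\beta}$ for $n$ up to about $\beta^{2/3}$.

\section{Preliminaries}

\subsection{Schatten Norms}

Let $p'$ denote the conjugate exponent of $p$. We use H\"older's inequality for Schatten norms freely, as well as the following consequence.

\begin{proposition}\label{prop:slice}
Let $B$ and $T$ act on the left side of a cut, and let $\tr_1$ be the partial trace over that side. For all $Y$ and $1\le p\le\infty$,
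\[\|B\otimes\tr_1((T\otimes I)Y)\|_p\le\|B\|_p\|T\|_{p'}\|Y\|_p.\]
\end{proposition}

\begin{proof}
Schatten norms are multiplicative on tensor products. By duality, $\|\tr_1((T\otimes I)Y)\|_p$ is the supremum of $|\tr((T\otimes T')Y)|$ over $\|T'\|_{p'}=1$, which is at most $\|T\|_{p'}\|Y\|_p$.
\end{proof}

\subsection{Truncation of MPOs}

Operators form a Hilbert space under $\|\cdot\|_2$, so they have a Schmidt decomposition across each cut. Let $\Trunc_R(Y)$ be obtained by visiting the cuts in order and keeping the $R$ largest Schmidt coefficients at each. A truncation can be carried out by a projection on either side of its cut, so it does not raise the rank across any other cut. Thus $\Trunc_R(Y)$ has bond dimension at most $R$. If $Y$ is an MPO, it can be computed in polynomial time by the standard canonical-form procedure~\cite{Sch11}.

Keeping many more coefficients than the target needs makes truncation almost nonexpansive. This principle is familiar from iterative hard thresholding~\cite{JTK14}; see~\cite{BS17} for related tensor methods.

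\begin{proposition}\label{prop:trunc}
Suppose that, for each cut, $X$ is within $\delta$ in $2$-norm of an operator of Schmidt rank at most $D$ across that cut. If $0<\xi\le1$ and $R\ge17Dn^2/\xi^2$, then for every $Y$,
\[\|\Trunc_R(Y)-X\|_2\le(1+\xi)\left(\|Y-X\|_2+2n\delta\right).\]
\end{proposition}

\begin{proof}
Fix a cut, and identify each operator with its matrix of coefficients in orthonormal bases for the two sides. Let $M$ be such a matrix, let $M_*$ have rank at most $D$, and put $E=M-M_*$. Truncation removes $PM$, where $P$ projects onto the left singular vectors of $M$ after the first $R$. The Eckart--Young theorem gives $\|PM\|_2\le\|E\|_2$, and hence $\|PM_*\|_2\le2\|E\|_2$. By Weyl's inequality, $\|PM\|$ is at most the $(R-D+1)$st singular value of $E$, which is at most $\|E\|_2/\sqrt{R-D}$. Since $PM_*$ has rank at most $D$,
\[\|E-PM\|_2^2=\|E\|_2^2-\|PM\|_2^2+2\re\langle PM_*,PM\rangle\le\left(1+4\sqrt{\tfrac D{R-D}}\right)\|E\|_2^2.\]
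So the distance to $M_*$ grows by a factor of at most $1+\xi/2n$. A distance $d$ to $X$ therefore becomes at most $(1+\xi/2n)(d+2\delta)$. Apply this at each cut, and use $(1+\xi/2n)^n\le1+\xi$.
\end{proof}

\subsection{Locality}

We use two known results. The first constructs a single short step of imaginary time.

\begin{proposition}[{\cite[Proposition 4]{KAA21}}]\label{prop:step}
Given a chain Hamiltonian $H$, a time $0\le\tau\le1/32$, and $0<\delta<1/2$, one can compute an MPO $M$ with $\|Me^{\tau H}-I\|\le\delta$. Its bond dimension is $\exp(\tO(\sqrt{\log(n/\delta)}))$, and the runtime is $n\exp(\tO(\sqrt{\log(n/\delta)}))$.
\end{proposition}

The second is the local form of Hastings' quantum belief propagation~\cite{Has07,KB19}. We recall how it is derived.

\begin{proposition}\label{prop:qbp}
There are constants $C,c>0$ such that the following holds. Let $h$ be a term of a chain Hamiltonian $H=H_0+h$, with at least $w$ sites on each side of its cut, and let $t\ge1/2$. There is an operator $Q$ with $\|Q^{\pm1}\|\le e^{t/2}$ and
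\[\|Qe^{-tH_0}Q^\dagger-e^{-tH}\|_2\le e^{Ct-cw/t}\,\|e^{-tH}\|_2.\]
It acts on the $2w$ sites nearest to the cut, and depends only on $t$ and the terms within these sites.
\end{proposition}

\begin{proof}
Let $H_\lambda=H_0+\lambda h$. The belief propagation identity is
\[\frac{d}{d\lambda}e^{-tH_\lambda}=-\frac t2\left(A_\lambda e^{-tH_\lambda}+e^{-tH_\lambda}A_\lambda\right),\qquad A_\lambda=\int f(s)\,e^{-isH_\lambda}he^{isH_\lambda}\,ds,\]
where $f(s)=\frac2{\pi t}\log\coth\frac{\pi|s|}{2t}$ is a probability density. So $e^{-tH}=Q_1e^{-tH_0}Q_1^\dagger$, where $\frac d{d\lambda}Q_\lambda=-\frac t2A_\lambda Q_\lambda$ and $Q_0=I$. Define $Q$ in the same way as $Q_1$, using only the terms within the $2w$ sites. Both operators and their inverses have norm at most $e^{t/2}$. By the Lieb--Robinson bound~\cite{LR72} and the exponential tail of $f$, the restriction changes $A_\lambda$ by $O(e^{-cw/t})$. Duhamel's formula gives $\|Q-Q_1\|=O(te^{t/2-cw/t})$. The claim follows, as $\|e^{-tH_0}\|_2\le e^t\|e^{-tH}\|_2$.
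\end{proof}

\section{Low-Rank Approximation}

\subsection{Main Theorem}

This section proves the existence statement on which the algorithm rests. None of the objects constructed here will have to be computed.

\begin{theorem}\label{thm:rank}
Let $H$ be a chain Hamiltonian, let $0\le t\le\beta$ and $2\le p<\infty$, and let $L\ge\max(\beta,\log n)$ exceed a sufficiently large constant. For each cut, there is an operator $Y$ of Schmidt rank at most $n\cdot\exp(O(\Lambda(L)\log L))$ across that cut such that
\[\|Y-e^{-tH}\|_p\le e^{-L}\,\|e^{-tH}\|_p.\]
\end{theorem}

There are three ingredients: a flat approximation, a rank bound for short times, and a compression map.

\subsection{The Flat Approximation}

\begin{lemma}\label{lem:flat}
For integers $1\le r<s$, there are $c_1,\dots,c_r$ with $|c_j|\le8^r$ such that every entire function $\phi$ satisfies
\[\Big|\phi(1)-\sum_{j=1}^rc_j\,\phi(j/s)\Big|\le e^{-r^2/2s}\max_{|z-1|=1}|\phi(z)|.\]
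\end{lemma}

Taking $\phi(z)=e^{-zx}$ gives a polynomial of degree $r$ in $e^{-x/s}$ that is within $e^{-r^2/2s}\max(1,e^{-2x})$ of $e^{-x}$ on the whole real line. This is the analogue of the polynomial $G_{r,s}$ used in~\cite{Nar24}. The proof is classical Blaschke interpolation.

\begin{proof}
Let $w_j=j/s-1$ and $B(w)=\prod_{j=1}^r\frac{w-w_j}{1-w_jw}$. Then $|B|=1$ on the unit circle, and $|B(0)|=\prod_j(1-j/s)\le e^{-r^2/2s}$. By the residue theorem,
\[\phi(1)+\sum_{j=1}^r\frac{B(0)}{w_jB'(w_j)}\,\phi(j/s)=\frac{B(0)}{2\pi i}\oint_{|w|=1}\frac{\phi(1+w)}{wB(w)}\,dw.\]
This proves the inequality with $c_j=-B(0)/(w_jB'(w_j))$. We have $|B(0)/w_j|\le1$ and $1-w_jw_k\le(j+k)/s$, so
\[|c_j|\le\prod_{k\ne j}\frac{j+k}{|j-k|}\le\frac{(2r)!/(r+1)!}{(j-1)!\,(r-j)!}=\binom{2r}{r-1}\binom{r-1}{j-1}\le8^r.\qedhere\]
\end{proof}

\subsection{Short Times}

The next proof uses the counting argument of Arad, Kitaev, Landau, and Vazirani~\cite{AKLV13}. A bound of the same shape is known for real-time evolution~\cite{MKVK26}.

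\begin{lemma}\label{lem:short}
Let $H$ be a chain Hamiltonian, $t\ge0$, and $m\ge2$. For each cut, there is an operator $Y$ of Schmidt rank $\exp(O((t+\sqrt m)\log(t+m)))$ across that cut with $\|Y-e^{-tH}\|_p\le e^{-m}\|e^{-tH}\|_p$ for all $p\ge1$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\sqrt m\rceil$. If there are at most $\ell$ sites to the right of the cut, take $Y=e^{-tH}$. Otherwise, let $S$ consist of the given cut and the next $\ell-1$ cuts. Put $V=\sum_{i\in S}h_i$ and $H'=H-V$.

A nested commutator of $h_i$ with $j-1$ terms is supported on an interval that meets at most $j+2\le3j$ terms. So the $k$-fold commutator of $h_i$ with $H'$ has norm at most $6^kk!$, and $\|e^{uH'}Ve^{-uH'}\|\le2\ell$ for complex $|u|\le1/12$. The operator $W(u)=e^{uH'}e^{-uH}$ solves $W'=-e^{uH'}Ve^{-uH'}W$. Hence $\|W(u)^{\pm1}\|\le e^{2\ell|u|}$ in this disc.

Let $N=\lfloor40t\rfloor+1$ and $\tau=t/N$, and define
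\[F(\zeta):=\left(e^{-\tau H'}W(\zeta\tau)\right)^N=\left(e^{-\tau H}W(\tau)^{-1}W(\zeta\tau)\right)^N.\]
Then $F(1)=e^{-tH}$. Since $\|e^{-\tau H}\|_{Np}^N=\|e^{-tH}\|_p$, H\"older's inequality gives $\|F(\zeta)\|_p\le e^{8\ell t}\|e^{-tH}\|_p$ for $|\zeta|\le e$. Let $Y$ be the Taylor polynomial of $F$ of degree $M=\lceil m+8\ell t\rceil$, evaluated at $\zeta=1$. Cauchy's estimate gives the claimed error.

To bound the rank, replace $h_i$ by $z_ih_i$ for $i\in S$ in the first expression for $F$. Then $Y$ becomes a polynomial $Y(z)$ of total degree at most $M$, and the original $Y$ is the sum of its at most $(M+1)^\ell$ coefficients. In each monomial, some variable $z_i$ has degree $k\le M/\ell$. By interpolation in the other variables, the coefficient of that monomial is a linear combination of $(M+1)^{\ell-1}$ operators $[z_i^k]Y(z)$, in each of which the other variables have fixed values.

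Consider one such operator. Write $H'=A'+B'$ and $H(z)=A+B+z_ih_i$, where $A,A'$ act to the left of cut $i$ and $B,B'$ act to its right. Expand $h_i$ in the $q^2$ matrix units of site $i$, and expand all powers of $A+B$ and $A'+B'$. Every resulting term is a tensor product across cut $i$. Its left factor is a product of $N$ words of the form
\[e^{-\tau A'}(A')^{a}\,A^{a_0}E_1A^{a_1}\cdots E_jA^{a_j},\]
where the exponents are at most $M$, and the $N$ words contain $k$ matrix units $E_1,E_2,\dots$ in total. There are at most $(Nq^2)^k(M+1)^{2N+k}$ such products, which bounds the rank across cut $i$. Moving to the given cut costs a factor of at most $q^{2\ell}$. Altogether, the logarithm of the rank of $Y$ is $O((\ell+N+M/\ell)\log(M+N))$, as required.
\end{proof}

\subsection{A Compression Map for All Norms}

For any single norm, a $k$-dimensional subspace is the range of a projection of norm at most $k$. We need one map that works for all Schatten norms, and we get it by slightly enlarging the range.

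\begin{lemma}\label{lem:compress}
Let $\cK$ be a $k$-dimensional space of $d\times d$ matrices, with $k\ge1$. There are at most $k(2+\log_2d)$ pairs of matrices $(B_i,T_i)$ such that
\begin{enumerate}
\item $\sum_iB_i\tr(T_iF)=F$ for all $F\in\cK$.
\item $\|B_i\|_p\|T_i\|_{p'}\le4k^2$ for all $i$ and all $1\le p\le\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le j\le J:=\lceil\log_2d\rceil$, let $\|F\|_{(j)}$ be the average of the $2^j$ largest singular values of $F$, padding with zeros if necessary. This is a multiple of a Ky Fan norm. By Auerbach's lemma, $\cK$ has a basis $F_{j1},\dots,F_{jk}$ of unit vectors for this norm whose coordinate functionals also have norm $1$. By the Hahn--Banach theorem, these extend to functionals $F\mapsto\tr(T_{ja}F)$ of norm $1$ on all matrices. As $\|F\|_{(j)}\le\min(\|F\|,2^{-j}\|F\|_1)$, we get $\|T_{ja}\|_1\le1$ and $\|T_{ja}\|\le2^{-j}$. Therefore $\|T_{ja}\|_{p'}\le2^{-j/p}$.

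Let $P_j$ project onto the span of the first $\min(2^i,d)$ left singular vectors of $F_{ia}$, over all $i\le j$ and all $a$. Set $P_{-1}=0$. These projections increase to $P_J=I$, and $P_j$ has rank at most $2k\cdot2^j$. We have $\|(I-P_j)F_{ja}\|\le1$, so expanding in the basis gives
\begin{equation}\label{eq:tail}
\|(I-P_j)F\|\le k\,\|F\|_{(j)}\qquad\text{for all }F\in\cK.
\end{equation}

Define $B_{ja}=(P_j-P_{j-1})F_{ja}$. For $F\in\cK$, we have $\sum_{j,a}B_{ja}\tr(T_{ja}F)=\sum_j(P_j-P_{j-1})F=F$, which is Property 1. Next, $\|B_{0a}\|\le1$, and for $j\ge1$, \eqref{eq:tail} gives $\|B_{ja}\|\le k\|F_{ja}\|_{(j-1)}\le2k$. By the bound on the rank of $P_j$, it follows that $\|B_{ja}\|_p\le4k^2\,2^{j/p}$. This gives Property 2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

Let $X=e^{-tH}/\|e^{-tH}\|_p$, so that $\|X^z\|_{p/\re z}=1$ whenever $0\le\re z\le p$. Write $\Lambda=\Lambda(L)$, and set
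\[r=\lceil16\Lambda^2\rceil,\qquad s=\lfloor r^2/8L\rfloor.\]
Since $r\ge16L$, we have $s\ge2r$ and $r^2/2s\ge4L$. Also, $\beta r/s\le16\beta L/r\le\Lambda$.

For $1\le j\le r$, the operator $X^{j/s}$ is proportional to $e^{-t_jH}$ with $t_j\le\Lambda$. Lemma~\ref{lem:short} with $m=4r$ gives $Y_j$ of Schmidt rank $\exp(O(\Lambda\log L))$ with $\|Y_j-X^{j/s}\|_{ps/j}\le e^{-4r}$. Let $\cK$ be the span of the left Schmidt factors of $Y_1,\dots,Y_r$. Its dimension is $k\le\exp(O(\Lambda\log L))$. Apply Lemma~\ref{lem:compress}, and define
\[\cR(Y):=\sum_iB_i\otimes\tr_1((T_i\otimes I)Y),\qquad\cN(Y):=Y-\cR(Y).\]
Every $\cR(Y)$ has Schmidt rank $O(nk)$, and $\cN(Y_j)=0$ for each $j$. By Proposition~\ref{prop:slice}, $\cN$ has norm at most $\kappa=O(nk^3)$ in every Schatten norm. It remains to show that $\|\cN(X)\|_p\le e^{-L}$.

Choose $T$ with $\|T\|_{p'}=1$ and $\tr(T\cN(X))=\|\cN(X)\|_p$. Let $T=U|T|$ be its polar decomposition, and define the entire function
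\[\phi(z):=\tr\left(U|T|^{p'(1-z/p)}\,\cN(X^z)\right),\]
where powers of $|T|$ are taken on its support. For $0\le\re z\le2$, the operator $U|T|^{p'(1-z/p)}$ has norm $1$ in the Schatten class dual to $p/\re z$. Here we use $p\ge2$. So $|\phi|\le\kappa$ on the circle $|z-1|=1$. At the nodes,
\[|\phi(j/s)|\le\|\cN(X^{j/s}-Y_j)\|_{ps/j}\le\kappa e^{-4r}.\]
Lemma~\ref{lem:flat} now gives
\[\|\cN(X)\|_p=\phi(1)\le\kappa\left(e^{-4L}+r8^re^{-4r}\right)\le2\kappa e^{-4L}.\]
Finally, $n\le e^L$ and $\log k=O(L^{2/3}\log L)$, so $2\kappa\le e^{3L}$ for large $L$. \qed

\section{The Algorithm for Short Chains}

This section proves a version of Theorem~\ref{thm:main} with a worse dependence on $n$. It already has the desired runtime when $n\le\poly(\beta,\log(1/\eps))$.

\begin{theorem}\label{thm:short}
Let $n\ge2$ and $L=C\left((\beta+\log n)\log n+\log(1/\eps)\right)$, where $C$ is a sufficiently large constant. Problem~\ref{prob:sim} can be solved with runtime and bond dimension $\poly(n)\cdot\exp(\tO(\Lambda(L)))$.
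\end{theorem}

\subsection{The Boundary Value Problem}

Let $H=H_0+h$ be a chain Hamiltonian on at most $n$ sites, where $h$ is one of its terms. Put $t=\beta/2$, $X=e^{-tH}$, and $X_0=e^{-tH_0}$. Corresponding eigenvalues of $H$ and $H_0$ differ by at most $1$, so
\begin{equation}\label{eq:norms}
e^{-t}\|X_0\|_2\le\|X\|_2\le e^t\|X_0\|_2.
\end{equation}
The map $K(Y)=HY-YH_0$ is self-adjoint for the Hilbert--Schmidt inner product. Let $N=\lceil32nt\rceil$ and $\tau=t/N$, and let $U=e^{-\tau(K+2)}$. Explicitly,
\[U(Y)=e^{-2\tau}\,e^{-\tau H}Ye^{\tau H_0}.\]
For a tuple of operators $\Phi=(\Phi_0,\dots,\Phi_N)$, write $\|\Phi\|_2^2=\sum_j\|\Phi_j\|_2^2$, and define
\begin{equation}\label{eq:system}
\cA\Phi:=\big(\Phi_0,\ \Phi_1-U\Phi_0,\ \dots,\ \Phi_N-U\Phi_{N-1},\ [H,\Phi_N]\big).
\end{equation}
The system $\cA\Phi=(X_0,0,\dots,0)$ has the solution
\begin{equation}\label{eq:solution}
\Phi^*_j=e^{-2u}\,e^{-uH}e^{-(t-u)H_0},\qquad u=j\tau,
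\end{equation}
whose last component is $e^{-2t}X$. The final entry of \eqref{eq:system} is redundant in exact arithmetic, but it makes the system well-conditioned.

\begin{lemma}\label{lem:condition}
For every $\Phi$, we have $\|\Phi\|_2\le3(N+2)\,\|\cA\Phi\|_2$.
\end{lemma}

\begin{proof}
Write $\cA\Phi=(a_0,\dots,a_N,c)$. Let $S_0=\sum_j\|a_j\|_2$ and $S=S_0+\|c\|_2$. Let $P_+$ and $P_-$ be the spectral projections of $K$ onto $[-2,\infty)$ and $(-\infty,-2)$. They commute with $U$, and both $UP_+$ and $U^{-1}P_-$ are contractions.

Running $\Phi_j=U\Phi_{j-1}+a_j$ forward from $\Phi_0=a_0$ gives $\|P_+\Phi_j\|_2\le S_0$ for all $j$. At the endpoint, $K(\Phi_N)=[H,\Phi_N]+\Phi_Nh=c+\Phi_Nh$. Therefore
\[2\|P_-\Phi_N\|_2\le\|K(\Phi_N)\|_2\le\|c\|_2+\|P_+\Phi_N\|_2+\|P_-\Phi_N\|_2,\]
which gives $\|P_-\Phi_N\|_2\le S$. Running $\Phi_{j-1}=U^{-1}(\Phi_j-a_j)$ backward then gives $\|P_-\Phi_j\|_2\le2S$ for all $j$. So each $\|\Phi_j\|_2\le3S$. To finish, note that $S\le\sqrt{N+2}\,\|\cA\Phi\|_2$.
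\end{proof}

\begin{lemma}\label{lem:solution}
Let $L$ be as in Theorem~\ref{thm:short}. For each $j$, we have $\|\Phi_j^*\|_2\le\|X_0\|_2$. Across each cut, $\Phi^*_j$ is within $3e^{-L}\|X_0\|_2$ in $2$-norm of an operator of Schmidt rank $D\le n^2\exp(\tO(\Lambda(L)))$.
\end{lemma}

\begin{proof}
Let $u=j\tau$, $p_1=2t/u$, and $p_2=2t/(t-u)$, so that $1/p_1+1/p_2=1/2$. By \eqref{eq:norms},
\[\|e^{-uH}\|_{p_1}\,\|e^{-(t-u)H_0}\|_{p_2}=\|X\|_2^{u/t}\,\|X_0\|_2^{1-u/t}\le e^u\|X_0\|_2.\]
H\"older's inequality gives the first claim. For the second, replace the two factors in \eqref{eq:solution} by their approximations from Theorem~\ref{thm:rank}, in the $p_1$-norm and the $p_2$-norm respectively. If an exponent is infinite, that factor is the identity and we keep it. The ranks multiply, and H\"older's inequality bounds the error.
\end{proof}

\subsection{Solving the System}

\begin{lemma}\label{lem:merge}
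Let $L$ be as in Theorem~\ref{thm:short}. There is an $R\le\poly(n)\exp(\tO(\Lambda(L)))$ for which the following holds. Suppose we are given an MPO $\tilde X_0$ of bond dimension at most $R$ with $\|\tilde X_0-X_0\|_2\le\eta\|X_0\|_2$, where $\eta\ge e^{-L}$. Then, in time $\poly(n)\exp(\tO(\Lambda(L)))$, we can compute an MPO $\tilde X$ of bond dimension at most $R$ with
\[\|\tilde X-X\|_2\le\poly(n,\beta)\cdot e^{3t}\,\eta\,\|X\|_2.\]
\end{lemma}

\begin{proof}
We measure all $2$-norms in units of $\|X_0\|_2$. Apply Proposition~\ref{prop:step} to $H$ and $-H_0$ with $\delta=e^{-L}$. Let $\tilde\cA$ be the map \eqref{eq:system} with the resulting MPOs in place of $e^{-\tau H}$ and $e^{\tau H_0}$. Since $\tau n\le1/32$, we have $\|\tilde\cA-\cA\|=O(e^{-L})$. By Lemma~\ref{lem:condition}, the singular values of $\tilde\cA$ lie between $\sigma=1/(4N+8)$ and $\Gamma=2n+3$. Put $g=(\sigma/\Gamma)^2$, which is $1/\poly(n,\beta)$. Put $R=\lceil68Dn^2/g^2\rceil$, with $D$ from Lemma~\ref{lem:solution}.

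Let $b=(\tilde X_0,0,\dots,0)$. Starting from $\Phi=0$, repeat the following $\lceil2L/g\rceil$ times.
\begin{enumerate}
\item Replace $\Phi$ by $\Phi-\Gamma^{-2}\tilde\cA^\dagger(\tilde\cA\Phi-b)$.
\item Replace each $\Phi_j$ by $\Trunc_R(\Phi_j)$.
\end{enumerate}
Then output $\tilde X=e^{2t}\Phi_N$. Step 1 uses $O(1)$ sums and products of MPOs for each component, so the bond dimension never exceeds $R\exp(\tO(\sqrt L))$. This gives the runtime.

Let $d=\|\Phi-\Phi^*\|_2$. Step 1 turns $\Phi-\Phi^*$ into
\[(I-\Gamma^{-2}\tilde\cA^\dagger\tilde\cA)(\Phi-\Phi^*)-\Gamma^{-2}\tilde\cA^\dagger(\tilde\cA\Phi^*-b).\]
As $\|\Phi^*\|_2\le\sqrt{N+1}$, we have $\|\tilde\cA\Phi^*-b\|_2=O(\sqrt N\eta)$. So the new distance is at most $(1-g)d+O(\sqrt N\eta)$. For Step 2, apply Proposition~\ref{prop:trunc} to each component, with $\xi=g/2$ and $\delta=3e^{-L}$. A full round thus turns $d$ into at most
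\[(1-g/2)\,d+O(n\sqrt N\eta).\]
After the last round, $d\le e^{-L}\sqrt{N+1}+O(n\sqrt N\eta/g)\le\poly(n,\beta)\,\eta$. Multiply by $e^{2t}$ and use \eqref{eq:norms}.
\end{proof}

The same recurrence absorbs any additional error of size $e^{-L}\|X_0\|_2$ in each round, so the method does not depend on exact arithmetic.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Bisect the chain repeatedly, obtaining a binary tree of intervals of depth $\lceil\log_2n\rceil$. For an interval $I$, let $H_I$ be the sum of the terms inside it. We approximate $e^{-tH_I}$ for every node $I$, starting at the leaves, where it is the identity. If both children of a node have relative error at most $\eta\le1$, their tensor product approximates $X_0$ to relative error $3\eta$, and we apply Lemma~\ref{lem:merge}. The relative error at the root is at most
\[e^{-L}\left(\poly(n,\beta)\cdot e^{3t}\right)^{\lceil\log_2n\rceil},\]
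which is at most $\eps$ when $C$ is large enough.
\end{proof}

\section{Hard Instances}

The goal of this section is the following reduction.

\begin{theorem}\label{thm:reduction}
There is a fixed $q$ with the following property. Given a graph with $m$ edges, for $m$ sufficiently large, one can construct in polynomial time two chain Hamiltonians $H_\pm$ on $n=O(m\log^3m)$ sites and an inverse temperature $\beta=\Theta(n^{3/2}\log n)$. Their partition functions satisfy:
\begin{enumerate}
\item If the graph is not $3$-colorable, then $Z_-=Z_+$.
\item If the graph is $3$-colorable, then $Z_-\le(1-e^{-\beta/6})Z_+$.
\end{enumerate}
\end{theorem}

\subsection{Cyclic Constraints}

A \emph{cyclic constraint system} over an alphabet $\Sigma$ with a special letter $\star$ is a list of relations $R_1,\dots,R_{n-1}\subseteq\Sigma^2$. A \emph{solution} is a word $x\in\Sigma^{\BZ_n}$ that contains $\star$ and has $(x_a,x_{a+j})\in R_j$ for all $a$ and $j$.

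\begin{lemma}\label{lem:cyclic}
Given a graph with $m\ge2$ edges, one can construct in polynomial time a cyclic constraint system over a fixed alphabet, with $m\le n=O(m\log^3m)$, that has a solution if and only if the graph is $3$-colorable. Every solution contains exactly one $\star$.
\end{lemma}

\begin{proof}
List the $2m$ ends of edges twice, once grouped by vertex and once grouped by edge. Pad both lists with dummies to the least possible length $2^k$. By Bene\v s routing~\cite{Ben65}, the permutation between the lists is a product of $S=2k-1$ efficiently computable permutations $\pi_0,\dots,\pi_{S-1}$, where $\pi_s$ moves each index by $0$ or $\pm d_s$, for some $0<d_s<2^k$.

Greedily choose integers $1\le g_0<\dots<g_S=O(S^3)$ whose positive differences are all distinct. Let $o_s=2^{k+3}g_s$ and $n=3(o_S+2^k)$. Call the positions $o_s,\dots,o_s+2^k-1$ \emph{row} $s$. The intended word has $\star$ at position $0$, and blanks at the other positions outside the rows. A position in a row holds one of three colors together with a \emph{type}. The type records two things:
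\begin{itemize}
\item In row $s<S$, the number $\sigma\in\{0,\pm1\}$ such that $\pi_s$ moves this index by $\sigma d_s$.
\item Whether the next position must have an equal color, a different color, or neither. We ask for equal colors in row $0$ between consecutive ends at the same vertex. We ask for different colors in row $S$ between the two ends of an edge.
\end{itemize}

The relations allow every pair, with three exceptions. First, $(\star,y)\in R_j$ only if $y$ is the blank, or has the type, intended for position $j$. This forces the layout above, up to rotation, and excludes a second $\star$. Second, $R_1$ enforces the requests about the next position. Third, for $j=o_{s+1}-o_s+\sigma d_s$, the relation $R_j$ requires equal colors whenever both letters are colored and the first one records $\sigma$.

By the choice of the $g_s$ and of $n$, two colored positions at this last distance must lie in rows $s$ and $s+1$. So the third rule says exactly that colors are copied along $\pi_s$. Hence solutions exist if and only if proper $3$-colorings do.
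\end{proof}

\subsection{The Conveyor Belt}

Fix the system from Lemma~\ref{lem:cyclic}. Each of $n$ sites holds a \emph{passenger}, which consists of a letter and an arrow, so $q=2|\Sigma|$. The arrows act as local clocks, in the spirit of the space-time construction of~\cite{BT14}. The \emph{forward moves} are as follows.
\begin{center}
\begin{tabular}{llll}
Gate & Move & Rate & Weight\\\hline
$0$ & $(x,\leftarrow)\mapsto(x,\rightarrow)$ at site $1$ & $1/2$ & $\pm1$ if $x=\star$, else $1$\\
$0<j<n$ & $(x,\rightarrow)(y,\leftarrow)\mapsto(y,\leftarrow)(x,\rightarrow)$ at $j,j+1$ & $1$ & $\mathbf 1[(x,y)\in R_{n-j}]$\\
$n$ & $(x,\rightarrow)\mapsto(x,\leftarrow)$ at site $n$ & $1/2$ & $1$
\end{tabular}
\end{center}
A \emph{backward move} undoes a forward move, and has the same rate and weight. For each choice of the sign, define
\[H_\pm:=\frac13\sum_{\text{forward }u\mapsto v}\text{rate}\cdot\Big(|u\rangle\langle u|+|v\rangle\langle v|-\text{weight}\cdot\big(|u\rangle\langle v|+|v\rangle\langle u|\big)\Big).\]
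Absorbing gates $0$ and $n$ into the adjacent terms makes this a chain Hamiltonian.

Write $\beta=6\tau$. Let $\BP_u$ be the law of the continuous-time Markov chain that starts at the configuration $u$ and makes forward and backward moves at the given rates, ignoring the weights. By the Dyson series in the off-diagonal part, $\langle u|e^{-\beta H_\pm}|u\rangle$ is the expected product of the weights along the path up to time $2\tau$, counted only if the path returns to $u$. In particular, $Z_+\le q^n$. Call a path \emph{odd} if it is closed, uses no move of weight $0$, and moves a $\star$ at gate $0$ an odd number of times. Then
\begin{equation}\label{eq:difference}
Z_+-Z_-=2\sum_u\BP_u[\text{the path on }[0,2\tau]\text{ is odd}].
\end{equation}

The \emph{belt} of a configuration lists the right-pointing passengers from left to right, followed by the left-pointing passengers from right to left. A forward move at gate $0$ takes the last passenger of the belt to the front, and moves at other gates leave the belt unchanged. When two passengers swap at gate $j$, those between them on the belt are the $n-j-1$ passengers to their right. So the left-pointing one is exactly $n-j$ places after the right-pointing one, and the weight tests the constraint for this pair.

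\begin{lemma}[Property 1]\label{lem:sound}
If an odd path exists, then the constraint system has a solution.
\end{lemma}

\begin{proof}
Along an odd path, the net number of moves of $\star$ letters at gate $0$ (forward minus backward) is nonzero. Repeat the path many times, following each passenger individually. As gate $0$ rotates the belt, the net numbers of moves that any two passengers make there differ by at most $1$. So eventually this number is at least $2$ in absolute value for every passenger.

The site and arrow of a passenger perform a walk on a cycle of length $2n$, and gate $0$ is one edge of that cycle. Hence each passenger, during some time interval, points right and travels from one end of the chain to the other. In this interval it swaps with every other passenger. All of these swaps have nonzero weight, so the belt satisfies every constraint. It also contains $\star$.
\end{proof}

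For the converse, we tilt the rates, as is standard for large deviations of exclusion processes~\cite{KOV89}.

\begin{lemma}[Property 2]\label{lem:complete}
There are constants $C_0,C_1\ge1$ such that the following holds for all large $n$ and all $2C_0n^{3/2}\le\tau\le n^2$. If the constraint system has a solution, then
\[Z_+-Z_-\ge\exp(-C_1n^{3/2}\log n)\cdot Z_+.\]
\end{lemma}

\begin{proof}
Let $\BP$ be the law of the chain started with a solution on the belt and uniformly random arrows. No move of weight $0$ ever occurs. Let $\eta_j=1$ if site $j$ points right and $\eta_j=0$ otherwise. Let $f_j$ be the net number of moves made so far at gate $j$, so that
\begin{equation}\label{eq:current}
\eta_j=\eta_j(0)+f_{j-1}-f_j.
\end{equation}
The path is odd if, at time $2\tau$, we have $\eta=\eta(0)$ and $f_0\equiv n\pmod{2n}$. We bound the probability of this event in two stages.

\emph{Getting close.} The total rate of the forward moves is
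\[\gamma(\eta)=\tfrac12(1-\eta_1)+\sum_{j=1}^{n-1}\eta_j(1-\eta_{j+1})+\tfrac12\eta_n.\]
The total rate of the backward moves is also $\gamma(\eta)$, because the difference telescopes. For uniform $\eta$, the mean of $\gamma$ is $(n+1)/4$ and its variance is $O(n)$.

Let $a=2n/\tau<1$. Let $\BQ$ be the law on $[0,\tau]$ with the same start, but with forward rates multiplied by $1+a$ and backward rates by $1-a$. The total rates into and out of $\eta$ both remain $2\gamma(\eta)$. This has two consequences. First, $\eta$ is uniform at all times under $\BQ$. Second, on a path with $N_+$ forward and $N_-$ backward moves,
\begin{equation}\label{eq:tilt}
\frac{d\BQ}{d\BP}=(1+a)^{N_+}(1-a)^{N_-}\le e^{aJ},\qquad J:=N_+-N_-=\sum_{j=0}^nf_j.
\end{equation}
Under $\BQ$, the process $J-2a\int\gamma$ is a martingale, whose variance at time $\tau$ is $O(n\tau)=O(n^3)$. The integral $2a\int_0^\tau\gamma$ has mean $n(n+1)$ and standard deviation $O(a\tau\sqrt n)=O(n^{3/2})$. So $\BE_\BQ|J-n(n+1)|=O(n^{3/2})$. By \eqref{eq:current}, $f_i-f_j$ is a difference of two binomial variables with the same law, so $\BE_\BQ|f_i-f_j|\le\sqrt n$. Combining these bounds with Markov's inequality, we obtain an absolute constant $C_0$ such that
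\begin{equation}\label{eq:close}
\sum_{j=0}^n|f_j-n|\le C_0n^{3/2}
\end{equation}
holds at time $\tau$ with $\BQ$-probability at least $1/2$. On this event $J\le2n^2$. By \eqref{eq:tilt}, its $\BP$-probability is at least $\frac12e^{-4n^3/\tau}\ge\frac12e^{-4n^{3/2}}$.

\emph{Closing the path.} If $f\ne(n,\dots,n)$, some available move reduces the left side of \eqref{eq:close} by $1$. To see this, define heights $y_j=2f_j+\sum_{i=1}^j(1-2\eta_i(0))$. Then $y_j-y_{j-1}=1-2\eta_j$, so forward moves are available exactly at local minima of $y$, and backward moves at local maxima. The target heights also change by $\pm1$ between neighbors. Hence, if $f_j<n$, any lower neighbor $i$ of $j$ has $f_i<n$ as well. The lowest gate with $f_j<n$ is therefore a local minimum. Likewise, the highest gate with $f_j>n$ is a local maximum.

So, given \eqref{eq:close}, some sequence of at most $C_0n^{3/2}$ moves leads to $f=(n,\dots,n)$. The total jump rate always lies in $[1,n]$. The chain thus follows this sequence with probability at least $(2n)^{-C_0n^{3/2}}$. Given that it does, the expected time taken is at most $\tau/2$, so it finishes by time $2\tau$ with probability at least $1/2$.

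Finally, $(\eta,f_0\bmod2n)$ is a symmetric Markov chain on $2n\cdot2^n$ states. By the Cauchy--Schwarz inequality, its probability of being back at its starting point after any given time is at least $1/(2n\cdot2^n)$. By the strong Markov property, the path is odd with probability $\exp(-O(n^{3/2}\log n))$. The lemma follows from \eqref{eq:difference} and $Z_+\le q^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Take $\tau=\lceil C_1n^{3/2}\log n\rceil$ and $\beta=6\tau$. Property 1 follows from Lemmas~\ref{lem:cyclic} and~\ref{lem:sound} together with \eqref{eq:difference}. Property 2 follows from Lemmas~\ref{lem:cyclic} and~\ref{lem:complete}.
\end{proof}

\section{Putting Everything Together}

To prove Theorem~\ref{thm:main}, we assemble a long chain from short windows. The belief propagation operators are too large to write down, but we can recover their action on the few inputs that matter. This resembles the reconstruction of an MPO from local data in~\cite{BGCP13}.

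\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\beta/2$, let $L_1=C'L$ for a sufficiently large constant $C'$, and let $\zeta=e^{-4L_1}$. Choose $w=O(\beta L_1)$ so that the relative error in Proposition~\ref{prop:qbp} is at most $\zeta$. On at most $8w$ sites, Theorem~\ref{thm:short} achieves relative error $\zeta$ with runtime and bond dimension at most $D=\exp(\tO(\Lambda(L_1)))$. For large $C'$ we have $D\le e^{L_1/2}$. If $n\le8w$, we are done.

Otherwise, divide the chain into $M$ blocks, each of length between $2w$ and $4w$. Divide each block into a left and a right half of at least $w$ sites each. Let $X_{i,j}$ be $e^{-tH}$ for the subchain formed by blocks $i$ to $j$, and write $X_k=X_{k,k}$. Let $Q_k$ be the operator of Proposition~\ref{prop:qbp} for the cut between blocks $k$ and $k+1$, and let $\cQ_k(Y)=Q_kYQ_k^\dagger$. We regard $\cQ_k$ as acting on the two half-blocks next to this cut. These maps act on disjoint sets of sites, and $\cQ_k^{\pm1}$ has norm at most $e^t$. Terms with out-of-range indices are to be omitted below.

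\emph{The ideal network.} Define
\[Y_{i,j}:=\cQ_i\cdots\cQ_{j-1}(X_i\otimes\dots\otimes X_j),\qquad W_k:=\cQ_k(X_{1,k}\otimes Y_{k+1,M}).\]
Then $W_1=Y_{1,M}$ and $W_M=e^{-tH}$. Moreover,
\[W_k-W_{k+1}=\cQ_{k+1}\Big(\big(\cQ_k(X_{1,k}\otimes X_{k+1})-X_{1,k+1}\big)\otimes Y_{k+2,M}\Big).\]
By Proposition~\ref{prop:qbp} and the bounds on $\cQ_{k+1}^{\pm1}$,
\begin{equation}\label{eq:telescope}
\|W_k-W_{k+1}\|_2\le e^{2t}\zeta\,\|W_{k+1}\|_2.
\end{equation}

\emph{The computed network.} Use Theorem~\ref{thm:short} to compute $\tilde X_k$ and $\tilde X_{k,k+1}$, for all $k$, to relative error $\zeta$. Rescale each block by a known scalar so that $\|\tilde X_k\|_2=1$, and rescale each $X_{i,j}$ and its approximation by the product of the scalars of its blocks. We undo this at the end. Let
\[\tilde X_k=\sum_as^k_a\,F^k_a\otimes G^k_a\]
be the Schmidt decomposition between the halves of block $k$. Let $\hat X_k$ keep only the terms with $s_a^k\ge e^{-L_1}$. For kept indices $a$ and $b$, define
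\begin{equation}\label{eq:recover}
\hat\cQ_k(G^k_a\otimes F^{k+1}_b):=\frac1{s^k_as^{k+1}_b}\,\big\langle F^k_a\otimes G^{k+1}_b,\ \tilde X_{k,k+1}\big\rangle,
\end{equation}
where the inner product is taken over the two outer half-blocks only. The algorithm outputs
\[\hat Y:=\hat\cQ_1\cdots\hat\cQ_{M-1}(\hat X_1\otimes\dots\otimes\hat X_M).\]
The operators \eqref{eq:recover} all use the middle tensors of $\tilde X_{k,k+1}$, with a left boundary vector depending on $a$ and a right one depending on $b$. So $\hat Y$ is an MPO of bond dimension at most $D$, and it is computed in time $n\cdot\poly(D)$.

\emph{The error.} First, $\|\hat X_k-X_k\|_2\le2\zeta+\sqrt De^{-L_1}\le e^{-L_1/2}\|X_k\|_2$. Next, $\tilde X_{k,k+1}$ is within $O(e^t\zeta)$ of $\cQ_k(\tilde X_k\otimes\tilde X_{k+1})$. If these two operators were equal, \eqref{eq:recover} would be exactly $\cQ_k(G_a^k\otimes F_b^{k+1})$. For the analysis, let $\hat\cQ_k$ agree with $\cQ_k$ on the orthogonal complement of the kept inputs. Bessel's inequality then gives
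\[\|\hat\cQ_k-\cQ_k\|=O(e^{2L_1}e^t\zeta)\le e^{-L_1/2}.\]

Now pass from $Y_{1,M}$ to $\hat Y$ one factor at a time, starting with the $X_k$. Up to the two maps $\cQ_{k-1}$ and $\cQ_k$, the network is a tensor product with $X_k$ as one factor. So replacing $X_k$ by $\hat X_k$ causes a relative change of at most $e^{4t-L_1/2}$. Afterwards, replacing $\cQ_k$ by $\hat\cQ_k$ changes the current network $Y$ by $(\hat\cQ_k-\cQ_k)\cQ_k^{-1}(Y)$, a relative change of at most $e^{t-L_1/2}$. Together with \eqref{eq:telescope}, the total relative error is at most
\[\left(1+e^{4t-L_1/2}\right)^{3M}-1\le\eps.\]

The second form of the runtime follows from $\Lambda(L)\le2\beta^{2/3}+2\log^{2/3}(n/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under ETH, $3$-colorability of graphs with $m$ edges cannot be decided in time $2^{o(m)}$~\cite{IPZ01}. Estimates of $Z_+$ and $Z_-$ to relative error $e^{-\beta}$ distinguish the two cases of Theorem~\ref{thm:reduction}. There, $\beta^{2/3}=O(m\log^{11/3}m)$ and $\log\beta=\Theta(\log m)$, so $\beta^{2/3}/\log^4\beta=o(m)$.
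\end{proof}

The last theorem follows by the usual maximum-entropy method (see, e.g.,~\cite{AAKS20}), with Theorem~\ref{thm:main} supplying the gradients.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Here $m=O(n)$. Let $\delta=\eps^2/(16\beta m)$. Measure each qubit of each copy in a random Pauli basis. By Hoeffding's inequality, $O(\delta^{-2}\log n)$ copies determine every $\tr(E_a\rho_\lambda)$ to within $\delta$, with probability at least $2/3$. Assume that they do.

Let $f(\mu)=\tr\rho_\lambda(\log\rho_\lambda-\log\rho_\mu)$. This is the log-partition function plus an affine function of $\mu$, so it is convex. It vanishes at $\lambda$, and
\[\partial_af(\mu)=\beta\left(\tr(E_a\rho_\lambda)-\tr(E_a\rho_\mu)\right).\]
Using Theorem~\ref{thm:main} with error $\delta/4$, we can evaluate all of these derivatives to within $2\beta\delta$.

Run $S$ steps of projected gradient descent on $[-1,1]^m$ with these approximate gradients, and output the average $\mu$ of the iterates. The cube has Euclidean diameter $2\sqrt m$ and $\ell_1$ diameter $2m$, and the approximate gradients have Euclidean norm $O(\beta\sqrt m)$. The standard regret bound therefore gives
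\[f(\mu)\le O(\beta m/\sqrt S)+4\beta m\delta,\]
which is at most $\eps^2/2$ for some $S=O(\beta^2m^2/\eps^4)$. By Pinsker's inequality, $\|\rho_\mu-\rho_\lambda\|_1\le\eps$. The total runtime is $\poly(n/\eps)\cdot e^{\tO(\beta^{2/3})}$.
\end{proof}

\end{document}
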